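\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumitem}

\DeclareMathOperator{\eco}{e-conv}
\DeclareMathOperator{\lco}{l-conv}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PZ}{\mathcal{P}(Z)}
\newcommand{\dn}{{\downarrow}}
\newcommand{\bic}{{\sharp\flat}}

\begin{document}

\title{Set-valued lexicographically convex functions: characterizations and complete conjugacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Set-valued lexicographically convex functions}
\institute{}
\maketitle

\begin{abstract}
We extend the Fenchel--Moreau theorem for set-valued functions beyond even convexity, taking well-ordered families of continuous linear functionals as dual variables. Neither properness nor any condition on the convex ordering cone is needed. In metrizable spaces, the biconjugate of an arbitrary function is given by a formula involving only series of points of its epigraph. In Fr\'echet spaces, no conjugation built on Borel convex sets with convex complement recovers more functions. We also characterize the conjugates by four conditions, and show that this characterization is valid exactly in the spaces without support sets, among them all separable Fr\'echet spaces. Finally, we bound the length of the dual variables. Evenly convex functions are those of length one, the first level of a hierarchy which, in infinite dimension, increases strictly at every countable ordinal.
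\end{abstract}

\section{Introduction}\label{intro}

A conjugation scheme recovers the functions whose epigraphs can be cut out by its elementary functions. For set-valued functions $f:X\to\PZ$, with $Z$ ordered by a convex cone $K$, closed half-spaces lead to the biconjugation theorem of Hamel \cite{H2009} for proper closed convex functions. The improper case was added in \cite{HS2010} and \cite{S2010}. Open half-spaces lead to the \emph{evenly convex} (e-convex) sets of Fenchel \cite{F1952}. Scalar functions with e-convex epigraph were studied in \cite{RVP2011}, and their conjugation, together with the e-support function of a set, in \cite{MLVP2011}. Fajardo \cite{F2022} carried this theory over to set-valued functions: her $c$-conjugation recovers the proper functions with e-convex $K$-epigraph. As far as we know, no biconjugation theorem with continuous dual variables goes beyond even convexity for set-valued functions between locally convex spaces. Even convexity is, however, a real restriction. It fails for the convex function on $\R$ given by
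\begin{equation}\label{eq:phi}
\varphi_0(t)=+\infty\ \ (t<0),\qquad \varphi_0(0)=1,\qquad \varphi_0(t)=0\ \ (t>0).
\end{equation}

The classical tool for convex sets with no closedness property is lexicographic separation, which goes back to the semispaces of Hammer \cite{Ha1955} and Klee \cite{K1956}. In $\R^n$ it was used for quasiconvex conjugation in \cite{ML1983}, to describe convex sets with convex complement in \cite{MLS1988}, to classify convex sets by the number of functionals needed to separate in \cite{MLVP2012}, and to represent arbitrary scalar convex functions in \cite{W2021}. See \cite{G2025} and \cite{Sc2026} for recent applications to faces. In infinite dimension the general theory is algebraic, and its functionals need not be continuous. Lexicographic separation by continuous functionals was studied by Moore \cite{M1973} under the name of concrete separation.

In this paper we build a conjugation $f\mapsto f^\sharp\mapsto f^\bic$ on this kind of separation. Its dual variables are well-ordered families of continuous linear functionals on $X\times Z$. Families of length one give the e-convex hull, as in \cite[Theorems 5 and 6]{F2022}, now also for improper functions. Longer families give the following results.
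\begin{enumerate}[label=(\alph*)]
\item We compute the biconjugate of every function (Theorems \ref{th:char} and \ref{th:bic}). If $X$ and $Z$ are metrizable, then $z\in f^\bic(x)$ if and only if
\[
\sum_{n=0}^\infty t_n(x_n-x)=0\quad\text{and}\quad\sum_{n=0}^\infty t_n(z_n-z)=0
\]
for some $t_n>0$, $x_n\in X$ and $z_n\in f(x_n)+K$.
\item In Fr\'echet spaces, the class of recovered functions is the largest one attainable from Borel elementary functions whose graph is convex with convex complement (Corollary \ref{cor:opt}).
\item We characterize the conjugates, so that conjugation becomes a bijection between two intrinsically described classes, and we determine the spaces in which this characterization holds (Theorem \ref{th:range}).
\item In separable Fr\'echet spaces, a single countable length suffices for each recovered function with Borel epigraph (Theorem \ref{th:borel}), and every countable length occurs. A finite length suffices for all convex superposition operators between Lebesgue spaces of functions with finite dimensional values (Theorem \ref{th:nem}).
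\end{enumerate}
In finite dimension, (a) says that every convex set-valued function is recovered, and this case is a reformulation of the classical lexicographic separation theorem. Result (c) seems to be new even there.

Section \ref{sec2} fixes the notation and introduces lexicographically convex sets and functions. Section \ref{sec3} characterizes these functions by minorants and by series. Section \ref{sec4} contains the biconjugation theorem and the description of the conjugates. Section \ref{sec5} deals with the length of the dual variables.

\section{Preliminaries}\label{sec2}

Throughout, $X$ and $Z$ are nontrivial real separated locally convex spaces, and $K\subseteq Z$ is a convex cone with $0\in K$. The case $K=\{0\}$ is allowed. We put $K_0:=\{0\}\times K$. For $f:X\to\PZ$ we write $f_K(x):=f(x)+K$, $\dom f:=\{x:f(x)\neq\emptyset\}$, and
\[
\gph f:=\{(x,z):z\in f(x)\},\qquad \epi_K f:=\gph f_K .
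\]
The function $f$ is \emph{proper} if $\dom f\ne\emptyset$ and it never takes the value $Z$. It is \emph{$K$-convex} if $\epi_K f$ is convex, and \emph{$K$-e-convex} if $\epi_K f$ is an intersection of open half-spaces. A \emph{minorant} of $f$ is a function $a:X\to\PZ$ with $a=a_K$ and $\epi_K f\subseteq\gph a$. We call $f$ the \emph{pointwise supremum} of a family of minorants if $\epi_K f$ is the intersection of their graphs. The empty intersection is $X\times Z$.

The letter $V$ denotes a nontrivial real separated locally convex space, with topological dual $V^*$. Whenever functions are involved, $V=X\times Z$. For $D\subseteq V$, $\cone D$ is the set of finite nonnegative linear combinations of points of $D$, and $\eco D$ is the smallest e-convex set containing $D$.

For an ordinal $\lambda$, let $\R^\lambda$ be the space of real families $a=(a_\xi)_{\xi<\lambda}$ with the product topology; in particular $\R^0=\{0\}$. We write $a\prec b$ if $a\neq b$ and $a_\xi<b_\xi$ at the first index $\xi$ where they differ. The relation $\preceq$ is a total order, compatible with sums and with multiplication by positive numbers. For $A\subseteq\R^\lambda$ we put
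\[
\dn A:=\{b\in\R^\lambda: b\preceq a\text{ for some }a\in A\},\qquad \dn a:=\dn\{a\},
\]
and we call $A$ a \emph{lower set} if $A=\dn A$.

Let $W_\lambda$ be the space of continuous linear maps $L:V\to\R^\lambda$. Such a map is a family $(\ell_\xi)_{\xi<\lambda}$ in $V^*$, and $\lambda$ is its \emph{length}. Thus $W_1=V^*$. Restrictions to the indices below $\xi$ are written $a|_\xi$ and $L|_\xi$. Concatenations are written $(a;b)$ and $(L;M)$.

Let $\theta$ be the successor cardinal of the least cardinality of a base of the topology of $V$. Then $\theta\geq\omega_1$, with equality if $V$ is separable and metrizable. There is no strictly decreasing family $(F_\xi)_{\xi<\theta}$ of closed subsets of $V$, because basic open sets meeting $F_\xi$ and missing $F_{\xi+1}$ would be pairwise distinct. We put $W:=\bigcup_{\lambda<\theta}W_\lambda$, a set which is closed under concatenation. All lengths below are smaller than $\theta$.

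\begin{definition}
A family $L\in W$ \emph{separates} $p\in V$ from $E\subseteq V$ if $Le\prec Lp$ for all $e\in E$. For $\lambda\ge1$, $\lco_\lambda E$ is the set of points which no member of $W_\lambda$ separates from $E$, and $\lco E:=\bigcap_{1\le\lambda<\theta}\lco_\lambda E$. The set $E$ is \emph{lexicographically convex} (\emph{l-convex}) if $E=\lco E$, and \emph{l-convex of length $\lambda$} if $E=\lco_\lambda E$. A function $f:X\to\PZ$ is \emph{$K$-l-convex} (of length $\lambda$) if $\epi_K f$ is l-convex (of length $\lambda$).
\end{definition}

\begin{remark}\label{rem:hull}
For $L\in W_\lambda$ and $\alpha\in\R^\lambda$, the sets $\{v:Lv\prec\alpha\}$ and $\{v:Lv\preceq\alpha\}$ are convex and have convex complement, and $L$ separates from each of them every point outside it. The l-convex sets, and those of a given length, are closed under intersections. Moreover, $\lco_\lambda E$ is the intersection of the sets $\{v:Lv\prec Lp\}$, over all $p$ and all $L\in W_\lambda$ separating $p$ from $E$. Hence $\lco_\lambda E$ and $\lco E$ are the smallest sets of their respective classes containing $E$. Since a family can be prolonged by zeros, for $1\le\lambda\le\mu$ we have
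\[
\conv E\subseteq\lco E\subseteq\lco_\mu E\subseteq\lco_\lambda E\subseteq\lco_1E=\eco E .
\]
\end{remark}

The role of the negative polar cone $K^*$ is played by
\[
W^K:=\{L\in W: L(0,k)\preceq0\text{ for all }k\in K\}.
\]

\begin{lemma}\label{lem:mono}
Let $E\subseteq X\times Z$ satisfy $E+K_0\subseteq E$. If a member of $W_\lambda$ separates $p$ from $E$, then so does a member of $W_\lambda\cap W^K$.
\end{lemma}
\begin{proof}
Let $L\in W_\lambda$ separate $p$ from $E$, and let $\mu\le\lambda$ be the least ordinal such that $L|_\mu$ does. Suppose that $L|_\mu(0,k)\succ0$ for some $k\in K$, the first nonzero coordinate having index $\xi<\mu$. We have $L|_\xi e\preceq L|_\xi p$ for all $e\in E$, and by the minimality of $\mu$ equality holds for some $e$. Then $L(e+t(0,k))\succ Lp$ for large $t>0$, a contradiction. So $L|_\mu$, prolonged by zeros, is the required family.\qed
\end{proof}

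\section{Characterizing $K$-l-convex set-valued functions}\label{sec3}

Our first aim is to describe the l-convex hull without ordinals.

\begin{definition}
A nonempty set $D\subseteq V$ \emph{surrounds} $p\in V$ if every $\ell\in V^*$ which is nonpositive on $D-p$ vanishes on $D-p$.
\end{definition}

By the bipolar theorem, this means that $p-D\subseteq\cl\cone(D-p)$, that is, $\cl\cone(D-p)$ is a linear subspace. The points of a convex set which it surrounds form its quasi relative interior \cite{BL1992}.

Moore \cite{M1973} gave a criterion for the failure of concrete separation. The equivalence of (i) and (ii) below is a criterion of that kind, and we claim no novelty for it. The addition is (iii), where the series $\sum t_n$ is allowed to diverge.

\begin{lemma}\label{lem:alt}
For $E\subseteq V$ and $p\in V$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $p\in\lco E$.
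\item Some subset $D$ of $E$ surrounds $p$.
\end{enumerate}
If $V$ is metrizable, they are also equivalent to:
\begin{enumerate}[label=(\roman*),start=3]
\item There are $e_n\in E$ and $t_n>0$ such that $\sum_{n=0}^\infty t_n(e_n-p)=0$.
\end{enumerate}
Given $D$ as in (ii), the points $e_n$ can then be taken in $D$, with $e_0\in D$ prescribed.
\end{lemma}
\begin{proof}
After a translation, $p=0$.

$(ii)\Rightarrow(i)$ Suppose that $L=(\ell_\xi)$ separates $0$ from $E$. As $D\neq\emptyset$, there is a first $\xi$ such that $\ell_\xi$ does not vanish identically on $D$. From $Ld\prec0$ for all $d\in D$ we get $\ell_\xi\le0$ on $D$, contrary to (ii).

$(i)\Rightarrow(ii)$ Suppose that no subset of $E$ surrounds $0$. We choose functionals by recursion. Put $V_\xi:=\bigcap_{\eta<\xi}\ker\ell_\eta$, with $V_0=V$. As long as $E\cap V_\xi\neq\emptyset$, choose $\ell_\xi\in V^*$ which is nonpositive and not identically zero on $E\cap V_\xi$. Then $V_{\xi+1}\subsetneq V_\xi$, so the recursion stops at some $\lambda<\theta$, with $E\cap V_\lambda=\emptyset$. For each $e\in E$ there is therefore a first $\xi<\lambda$ with $\ell_\xi(e)\ne0$. Since $e\in V_\xi$, we have $\ell_\xi(e)<0$. Thus $(\ell_\xi)_{\xi<\lambda}$ separates $0$ from $E$.

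$(iii)\Rightarrow(ii)$ If $\ell(e_n)\le0$ for all $n$, then $\sum t_n\ell(e_n)=0$ forces $\ell(e_n)=0$ for all $n$. So $\{e_n:n\ge 0\}$ surrounds $0$.

$(ii)\Rightarrow(iii)$ Let $q_1\le q_2\le\cdots$ be seminorms defining the topology. Take $e_0\in D$, $t_0=1$ and $s_0:=e_0$. Since $\cl\cone D$ is a subspace, we can choose successively $c_j\in\cone D$, $j\geq1$, so that $s_j:=s_{j-1}+c_j$ satisfies $q_j(s_j)<1/j$. Adding a small positive multiple of $e_0$ when making this choice, we may assume that $c_j=\sum_{i=1}^{m}\tau_id_i$ with $m\ge1$, $\tau_i>0$ and $d_i\in D$, all depending on $j$. Choose an integer $N\geq1$ with $\sum_i\tau_iq_j(d_i)<N/j$. Let the $j$-th block be the list
\[
(\tau_1/N)d_1,\ \dots,\ (\tau_m/N)d_m
\]
repeated $N$ times. Consider the series formed by $e_0$ followed by these blocks. A partial sum ending in the $j$-th block is within $q_j$-distance $1/j$ of the segment joining $s_{j-1}$ and $s_j$. For $j\ge2$, its seminorm $q_{j-1}$ is therefore at most $2/(j-1)$. Hence the series converges to $0$.\qed
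\end{proof}

The classical finite dimensional theorem is a particular case.

\begin{corollary}\label{cor:fin}
If $\dim V=d<\infty$, then $D$ surrounds $p$ if and only if $p\in\ri\conv D$, and $\lco_dE=\lco E=\conv E$ for all $E\subseteq V$.
\end{corollary}
\begin{proof}
Two nonempty convex subsets of $\R^d$ can be properly separated by a hyperplane if and only if their relative interiors are disjoint \cite[Theorem 11.3]{R1970}. This gives the first assertion. If $p\notin\conv E$, no subset of $E$ surrounds $p$. The recursion in the previous proof then has at most $d$ steps, since each step lowers the dimension of $V_\xi$.\qed
\end{proof}

We now introduce two kinds of affine functions. The first is the set-valued form of being both convex and concave, and its definition involves no functionals.

\begin{definition}
A function $a:X\to\PZ$ with $a=a_K$ is \emph{hemi-affine} if $\gph a$ and its complement are convex. A function $a:X\to\PZ$ is \emph{l-affine} if
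\[
\gph a=\{v:Lv\prec\alpha\}\qquad\text{or}\qquad\gph a=\{v:Lv\preceq\alpha\}
\]
for some $\lambda$, some $L\in W_\lambda\cap W^K$ and some $\alpha\in\R^\lambda$.
\end{definition}

Every l-affine function is hemi-affine. In finite dimension the converse comes from the description of convex sets with convex complement in \cite{MLS1988}. In Fr\'echet spaces the two notions differ exactly by measurability. The category argument in the proof is that of Pettis \cite{P1950}.

\begin{proposition}\label{prop:borel}
Let $X$ and $Z$ be Fr\'echet spaces, not necessarily separable. A function $a:X\to\PZ$ is l-affine if and only if it is hemi-affine and its graph is a Borel set.
\end{proposition}
\begin{proof}
In both parts we write $A_\xi:=\{v:\ell_\eta(v)=\alpha_\eta\text{ for all }\eta<\xi\}$.

Let $L=(\ell_\xi)_{\xi<\lambda}$ and $\alpha\in\R^\lambda$ be given, and fix a compatible metric. The set $\{v:Lv\prec\alpha\}$ is the union, over $\xi<\lambda$ and $n\geq1$, of the closed sets
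\[
P_{\xi,n}:=\{v\in A_\xi:\ell_\xi(v)\le\alpha_\xi,\ \dist(v,A_{\xi+1})\ge1/n\},
\]
where $\dist(v,\emptyset)=+\infty$. If $\xi<\eta$, then $P_{\eta,n}\subseteq A_{\xi+1}$, so $P_{\xi,n}$ and $P_{\eta,n}$ are at distance at least $1/n$. Hence $\bigcup_\xi P_{\xi,n}$ is closed for each $n$. So $\{v:Lv\prec\alpha\}$ is an $F_\sigma$ set, and so is its union with $A_\lambda$, which is $\{v:Lv\preceq\alpha\}$.

Conversely, let $a$ be hemi-affine with Borel graph $H$, and put $H':=V\setminus H$. We choose $\ell_\xi$ and $\alpha_\xi$ by recursion, as long as $A_\xi$ meets both $H$ and $H'$. In that case $A_\xi$ is a translate of a Fr\'echet space. One of the convex Borel sets $H\cap A_\xi$ and $H'\cap A_\xi$, call it $B$, is then nonmeager in $A_\xi$, hence comeager in some nonempty relatively open set $U\subseteq A_\xi$. For $u\in U$, both $B$ and $2u-B$ are comeager in the nonempty relatively open set $U\cap(2u-U)$. So they meet, and $u\in B$ by convexity. Thus $B$ has nonempty interior in $A_\xi$. By the separation and extension theorems, there are $\ell_\xi\in V^*$, nonconstant on $A_\xi$, and $\alpha_\xi\in\R$ with
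\begin{equation}\label{eq:sep}
\ell_\xi\le\alpha_\xi\ \text{ on }H\cap A_\xi,\qquad \ell_\xi\ge\alpha_\xi\ \text{ on }H'\cap A_\xi .
\end{equation}
Since $A_{\xi+1}\subsetneq A_\xi$, the recursion stops at some $\lambda<\theta$, and $A_\lambda$ is contained in $H$ or in $H'$. Put $L:=(\ell_\xi)_{\xi<\lambda}$. By \eqref{eq:sep}, a point $v\notin A_\lambda$ belongs to $H$ if and only if $Lv\prec\alpha$. So $H$ has one of the two required forms.

Finally, let $k\in K$ with $L(0,k)\ne0$, and let $\xi$ be the first index with $\ell_\xi(0,k)\neq0$. For $h\in H\cap A_\xi$ and all $t>0$ we have $h+t(0,k)\in H\cap A_\xi$. Hence \eqref{eq:sep} gives $\ell_\xi(0,k)<0$, and $L\in W^K$.\qed
\end{proof}

\begin{theorem}\label{th:char}
For any function $f:X\to\PZ$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $f$ is $K$-l-convex.
\item $f$ is the pointwise supremum of its l-affine minorants.
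\item $\epi_Kf$ contains every point surrounded by one of its subsets.
\end{enumerate}
If $X$ and $Z$ are metrizable, they are also equivalent to:
\begin{enumerate}[label=(\roman*),start=4]
\item $z\in f_K(x)$ whenever there are $t_n>0$, $x_n\in X$ and $z_n\in f_K(x_n)$ with
\begin{equation}\label{eq:series}
\sum_{n=0}^\infty t_n(x_n-x)=0,\qquad\sum_{n=0}^\infty t_n(z_n-z)=0 .
\end{equation}
\end{enumerate}
If $X$ and $Z$ are Fr\'echet spaces, they are also equivalent to:
\begin{enumerate}[label=(\roman*),start=5]
\item $f$ is the pointwise supremum of its hemi-affine minorants with Borel graph.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)\Rightarrow(ii)$ Let $p\notin\epi_Kf$. By Lemma \ref{lem:mono}, some $L\in W^K$ separates $p$ from $\epi_Kf$. Then $\{v:Lv\prec Lp\}$ is the graph of an l-affine minorant of $f$, and it misses $p$.

$(ii)\Rightarrow(i)$ This follows from Remark \ref{rem:hull}.

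Lemma \ref{lem:alt} gives the equivalence of (i) with (iii) and with (iv). Proposition \ref{prop:borel} gives that of (ii) with (v).\qed
\end{proof}

Condition (iv) can be checked without producing any separating family.

\begin{example}
Let $(\Omega,\Sigma,\nu)$ be a $\sigma$-finite measure space, $1\le r<\infty$, $X=\mathrm L^r(\Omega,\R^d)$, $Z=\R$ and $K=\R_+$. Let $\varphi:\Omega\times\R^d\to[0,+\infty]$ be measurable for the product of $\Sigma$ and the Borel sets, and convex in its second variable. No lower semicontinuity is assumed. Put
\[
I(x):=\int_\Omega\varphi(s,x(s))\,d\nu(s),\qquad f(x):=\{z\in\R:z\ge I(x)\}.
\]
We claim that $f$ is $K$-l-convex. Assume \eqref{eq:series}, with $z_n\ge I(x_n)$. Let $\bar x_N$ and $\bar z_N$ be the averages of $x_0,\dots,x_N$ and of $z_0,\dots,z_N$ with weights proportional to $t_0,\dots,t_N$. Then $I(\bar x_N)\le\bar z_N$, and $\bar z_N\to z$ because $\sum_{n\le N}t_n\geq t_0$. Along a subsequence, $\sum_{n\le N}t_n(x_n(s)-x(s))\to0$ for almost every $s$. For such $s$, $\bar x_N(s)\to x(s)$ along that subsequence, and $D(s):=\{x_n(s):n\geq0\}$ surrounds $x(s)$. So $x(s)\in\ri\conv D(s)$ by Corollary \ref{cor:fin}. For almost every $s$ the convex function $\varphi(s,\cdot)$ is finite on $\conv D(s)$, hence its restriction to this set is continuous at $x(s)$. Fatou's lemma now gives $I(x)\le z$, as claimed.

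In general $f$ is not $K$-e-convex. Take $\Omega=[0,1]$ with Lebesgue measure and the integrand $\varphi_0$ of \eqref{eq:phi}. The restriction of $I$ to the constant functions is $\varphi_0$, and every line through $(0,1/2)$ meets the epigraph of $\varphi_0$.
\end{example}

\begin{remark}\label{rem:notall}
If $X$ is infinite dimensional, some $K$-convex functions are not $K$-l-convex. Take a linearly independent sequence $(x_n)$, and let $C$ be the set of its nonzero finite linear combinations whose last nonzero coefficient is positive. This well-known set is convex and misses $0$. For $c\in C$, we have $-c+\varepsilon x_N\in C$ for large $N$ and all $\varepsilon>0$, so $C$ surrounds $0$. Hence the function with graph $C\times K$ fails (iii).
\end{remark}

\section{Conjugating set-valued functions lexicographically}\label{sec4}

A subset of $\R^\lambda$ need not have a supremum, so we use the lower set it generates. For $\lambda=1$ this lower set records the supremum and whether it is attained, as do the e-support function of \cite{MLVP2011} and the pair $(\sigma_f,\eta)$ of \cite{F2022}.

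\begin{definition}
A \emph{dual function} is a map $g$ which assigns a lower set $g(L)\subseteq\R^\lambda$ to each $L\in W_\lambda$, for every $\lambda<\theta$. The \emph{conjugate} of $f:X\to\PZ$ is the dual function
\[
f^\sharp(L):=\dn\bigcup_{x\in X}\{L(x,z):z\in f_K(x)\}.
\]
The \emph{conjugate} of a dual function $g$ is the function $g^\flat:X\to\PZ$ given by
\[
g^\flat(x):=\bigcap_{L\in W}\{z\in Z:L(x,z)\in g(L)\}.
\]
We write $g^\flat_\lambda$ when the intersection is taken over $W_\lambda$ only, and we put $f^\bic:=(f^\sharp)^\flat$ and $f^\bic_\lambda:=(f^\sharp)^\flat_\lambda$.
\end{definition}

The results of Section \ref{sec3} now yield the biconjugation theorem.

\begin{theorem}\label{th:bic}
Let $f:X\to\PZ$ be any function, and let $1\le\lambda<\theta$.
\begin{enumerate}[label=(\alph*)]
\item $\gph f^\bic=\lco(\epi_Kf)$ and $\gph f^\bic_\lambda=\lco_\lambda(\epi_Kf)$. Both biconjugates are unchanged if only families in $W^K$ are used.
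\item $f^\bic=f_K$ if and only if $f$ satisfies the equivalent conditions of Theorem \ref{th:char}. Likewise, $f^\bic_\lambda=f_K$ if and only if $f$ is $K$-l-convex of length $\lambda$.
\item $z\in f^\bic(x)$ if and only if a subset of $\epi_K f$ surrounds $(x,z)$. If $X$ and $Z$ are metrizable, this holds if and only if \eqref{eq:series} is satisfied for some $t_n>0$, $x_n\in X$ and $z_n\in f_K(x_n)$.
\item If $d=\dim X+\dim Z$ is finite, then $\gph f^\bic_d=\conv(\epi_Kf)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since the order is total, $Lp\notin f^\sharp(L)$ if and only if $L$ separates $p$ from $\epi_Kf$. Together with Lemma \ref{lem:mono}, this proves (a). Statements (b), (c) and (d) follow from (a) by Theorem \ref{th:char}, Lemma \ref{lem:alt} and Corollary \ref{cor:fin}, respectively.\qed
\end{proof}

\begin{remark}
For $\lambda=1$ we obtain $\gph f^\bic_1=\eco(\epi_Kf)$ for every $f$. This is the level of the $c$-conjugation. Indeed, let $\dom f\ne\emptyset$ and $z^*\in K^*\setminus\{0\}$. The condition that $y^*<\alpha$ on $\dom f$ reads $\alpha\notin f^\sharp(y^*,0)$, and under it \cite[Lemma 3]{F2022} says that
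\[
-f^c(x^*,y^*,z^*,\alpha)=\{z\in Z:z^*(z)\in f^\sharp(x^*,z^*)\}.
\]
Even at this level, allowing $z^*=0$ gains something. If $f(0)=Z$ and $f(x)=\emptyset$ for $x\neq0$, then $f$ is $K$-e-convex and $f^\bic_1=f$, whereas $\dom f^c=\emptyset$ and $f^{cc'}\equiv Z$. So \cite[Theorems 5 and 6]{F2022} have to be read with a properness assumption, which Theorem \ref{th:bic} does not need.
\end{remark}

In view of Remark \ref{rem:notall}, one may ask whether other elementary functions would recover more convex functions. Among those built from Borel hemi-affine functions, none does.

\begin{corollary}\label{cor:opt}
Let $X$ and $Z$ be Fr\'echet spaces. Let $\mathcal A$ be any family of functions $X\to\PZ$, each of which is a pointwise supremum of hemi-affine functions with Borel graph. Then every minorant of $f:X\to\PZ$ belonging to $\mathcal A$ is a minorant of $f^\bic$. In particular, if $f$ is a pointwise supremum of members of $\mathcal A$, then $f^\bic=f_K$.
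\end{corollary}
\begin{proof}
By Proposition \ref{prop:borel} and Remark \ref{rem:hull}, the graph of such a minorant is l-convex. It contains $\epi_Kf$, hence also $\lco(\epi_Kf)=\gph f^\bic$.\qed
\end{proof}

The corollary covers the affine minorants of \cite{H2009}, \cite{HS2010} and \cite{S2010}, and the e-affine and $\mathcal C$-affine minorants of \cite{F2022}.

We turn to the other half of the duality: which dual functions are conjugates? The model is H\"ormander's theorem \cite{Ho1955}, which we shall use in the following form. Every weak$^*$ lower semicontinuous sublinear function $V^*\to\R\cup\{+\infty\}$ vanishing at $0$ is the support function of a nonempty closed convex subset of $V$. For e-convex sets, see \cite{MLVP2011}.

\begin{definition}
A dual function $g$ is \emph{$K$-admissible} if, for all $\lambda,\mu<\theta$ and $L,M\in W_\lambda$, the following hold:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
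\item $g(TL)=\dn T(g(L))$ for every continuous linear map $T:\R^\lambda\to\R^\mu$ which preserves $\preceq$.
\item $g(L+M)\subseteq g(L)+g(M)$.
\item For each $a\in\R^\lambda$, the function $\ell\mapsto\sup\{t\in\R:(a;t)\in g(L;\ell)\}$ is weak$^*$ lower semicontinuous on $V^*$.
\item $g(L)+L(0,k)\subseteq g(L)$ for all $k\in K$.
\end{enumerate}
\end{definition}

These conditions are forms of homogeneity, subadditivity, lower semicontinuity and monotonicity.

\begin{lemma}\label{lem:nec}
Every conjugate $f^\sharp$ is $K$-admissible.
\end{lemma}
\begin{proof}
We have $f^\sharp(L)=\dn L(E)$, where $E=\epi_Kf$ satisfies $E+K_0\subseteq E$. Conditions (A1), (A2) and (A4) are immediate from this formula. The function in (A3) is identically $+\infty$ if $Le\succ a$ for some $e\in E$. Otherwise it is the support function of the possibly empty set $\{e\in E:Le=a\}$.\qed
\end{proof}

For the converse we need some preparation. The restriction map $b\mapsto b|_\xi$ preserves $\preceq$ and sends lower sets onto lower sets. So (A1) gives
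\begin{equation}\label{eq:restr}
g(L|_\xi)=\{b|_\xi:b\in g(L)\}.
\end{equation}
Taking $\xi=0$, we see that either all values of $g$ are empty or none is.

Let $\mathcal G$ be the class of dual functions with nonempty values which satisfy (A1), (A2) and (A3). For $g\in\mathcal G$, (A1) gives $g(0)=\dn0$ for the zero family of any length. The function $\ell\mapsto\sup g(\ell)$ on $V^*$ is sublinear by (A1) and (A2), and weak$^*$ lower semicontinuous by (A3) with $\lambda=0$. It is therefore the support function of a nonempty closed convex set, which we denote by $F(g)$. We also put
\[
E(g):=\gph g^\flat=\{v\in V:Lv\in g(L)\text{ for all }L\in W\}.
\]
The difficulty is to show that $E(g)$ has enough points. The next lemma constructs the dual counterpart of a face, and the following one finds points.

\begin{lemma}\label{lem:face}
Let $g\in\mathcal G$ and $L\in W$, and suppose that $g(L)$ has a greatest element $a$. Define
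\[
g_L(M):=\{b:(a;b)\in g(L;M)\},\qquad M\in W.
\]
Then $g_L\in\mathcal G$, $g_L(M)\subseteq g(M)$ for all $M$, and $E(g_L)\subseteq\{v\in E(g):Lv=a\}$.
\end{lemma}
\begin{proof}
By \eqref{eq:restr}, $g_L(M)$ is a nonempty lower set, and
\begin{equation}\label{eq:first}
(c;b)\in g(L;M)\quad\Longrightarrow\quad c\preceq a .
\end{equation}
If $T$ is as in (A1), so is the map $(c;b)\mapsto(c;Tb)$. Hence $b'\in g_L(TM)$ if and only if $(a;b')\preceq(c;Tb)$ for some $(c;b)\in g(L;M)$. By \eqref{eq:first}, this inequality means that $c=a$ and $b'\preceq Tb$. So $g_L$ satisfies (A1).

Let $b\in g_L(M+N)$. By (A1) for the map $(c;b)\mapsto(2c;b)$, and by (A2),
\[
(2a;b)\in g(2L;M+N)\subseteq g(L;M)+g(L;N).
\]
By \eqref{eq:first}, both summands in such a decomposition have first block $a$. Thus $b\in g_L(M)+g_L(N)$, which is (A2). Condition (A3) for $g_L$, $M$ and $b$ is condition (A3) for $g$, $(L;M)$ and $(a;b)$. So $g_L\in\mathcal G$.

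The maps $c\mapsto(c;0)$, $b\mapsto(0;b)$ and $c\mapsto(c;-c)$ preserve $\preceq$. Hence (A1) gives
\[
g(L;0)=\dn(a;0),\quad g(0;M)=\dn\{(0;b'):b'\in g(M)\},\quad g(L;-L)=\dn(a;-a).
\]
If $b\in g_L(M)$, then $(a;b)\in g(L;0)+g(0;M)$ by (A2). So $(a;b)\preceq(a;b')$ for some $b'\in g(M)$, and $b\in g(M)$. It follows that $E(g_L)\subseteq E(g)$. Finally, for $v\in E(g_L)$ we have $Lv\in g(L)=\dn a$ and $-Lv\in g_L(-L)=\dn(-a)$, so $Lv=a$.\qed
\end{proof}

\begin{lemma}\label{lem:qri}
Let $g\in\mathcal G$. If $v\in F(g)$ and $F(g)$ surrounds $v$, then $v\in E(g)$.
\end{lemma}
\begin{proof}
Write $F:=F(g)$. We first prove, by induction on the length $\mu$ of $M=(m_\xi)_{\xi<\mu}$, that
\begin{equation}\label{eq:const}
g(M)=\dn Mv\quad\text{whenever $M$ is constant on $F$.}
\end{equation}
Suppose that $b\in g(M)$ and $b\succ Mv$, the first difference being at the index $\xi<\mu$. Put $N:=M|_\xi$. By the induction hypothesis, $Nv$ is the greatest element of $g(N)$. By \eqref{eq:restr}, $(Nv;b_\xi)\in g(N;m_\xi)$. Lemma \ref{lem:face} gives $b_\xi\in g_N(m_\xi)\subseteq g(m_\xi)$, so $b_\xi\le\sup_Fm_\xi=m_\xi(v)$, a contradiction. Hence $g(M)\subseteq\dn Mv$, and in the same way $g(-M)\subseteq\dn(-Mv)$. Since $0\in g(0)\subseteq g(M)+g(-M)$, there is $b\in g(M)$ with $-b\in g(-M)$. The two inclusions force $b=Mv$, and \eqref{eq:const} follows.

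Now let $M\in W$ be nonconstant on $F$. Let $\xi$ be the first index such that $m_\xi$ is nonconstant on $F$, and put $N:=M|_\xi$. Since $F$ surrounds $v$, we have $m_\xi(v)<\sup_Fm_\xi$, so there is $t\in g(m_\xi)$ with $t>m_\xi(v)$. By (A1), (A2) and \eqref{eq:const},
\[
(0;t)\in g(0;m_\xi)\subseteq g(N;m_\xi)+g(-N;0)=g(N;m_\xi)+\dn(-Nv;0).
\]
As $g(N;m_\xi)$ is a lower set, it contains $(Nv;t)$. By \eqref{eq:restr}, $(Nv;t)$ is the restriction of some $b\in g(M)$. Then $Mv\prec b$, so $Mv\in g(M)$. Together with \eqref{eq:const}, this shows that $v\in E(g)$.\qed
\end{proof}

A \emph{support set} is a nonempty closed convex set which surrounds none of its points. An example is the positive cone of $\ell^2(\Gamma)$ for uncountable $\Gamma$. These sets were considered by Rolewicz \cite{Ro1978}, and they turn out to be the only obstruction.

\begin{theorem}\label{th:range}
The following are equivalent:
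\begin{enumerate}[label=(\roman*)]
\item $X\times Z$ contains no support set.
\item For every convex cone $K\subseteq Z$ containing $0$, the $K$-admissible dual functions are exactly the conjugates $f^\sharp$ of functions $f:X\to\PZ$.
\end{enumerate}
In that case $g=(g^\flat)^\sharp$ for every $K$-admissible $g$. If $X$ contains a support set, then for each $K$ some $K$-admissible dual function is not a conjugate.
\end{theorem}
\begin{proof}
$(i)\Rightarrow(ii)$ Let $h\in\mathcal G$. By (i), $F(h)$ surrounds one of its points $v$. It then surrounds $(1-t)u+tv$ for all $u\in F(h)$ and $0<t\le1$, because a functional attaining its maximum over $F(h)$ at this point also attains it at $v$. By Lemma \ref{lem:qri}, all these points are in $E(h)$. Letting $t\to0$, we obtain
\begin{equation}\label{eq:enough}
E(h)\ne\emptyset,\qquad\sup_{E(h)}\ell\ge\sup h(\ell)\qquad(h\in\mathcal G,\ \ell\in V^*).
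\end{equation}

In view of Lemma \ref{lem:nec}, it remains to show that $g=(g^\flat)^\sharp$ when $g$ is $K$-admissible. This is clear if all values of $g$ are empty, so let $g\in\mathcal G$. By (A4), $E(g)+K_0\subseteq E(g)$. Hence $(g^\flat)^\sharp(L)=\dn L(E(g))\subseteq g(L)$. Given $L=(\ell_\xi)$ and $a\in g(L)$, we must find $v\in E(g)$ with $Lv\succeq a$.

If $a$ is the greatest element of $g(L)$, then $E(g_L)\neq\emptyset$ by \eqref{eq:enough}, and any of its points will do by Lemma \ref{lem:face}. Otherwise, let $\xi$ be the least index for which some $b\in g(L)$ satisfies $b|_\xi=a|_\xi$ and $b_\xi>a_\xi$, and put $N:=L|_\xi$. By \eqref{eq:restr} and the minimality of $\xi$, $a|_\xi$ is the greatest element of $g(N)$. Moreover, $b_\xi\in g_N(\ell_\xi)$. Applying \eqref{eq:enough} to $g_N$, we find $v\in E(g_N)$ with $\ell_\xi(v)>a_\xi$. By Lemma \ref{lem:face}, $v\in E(g)$ and $Nv=a|_\xi$. Hence $Lv\succ a$.

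$(ii)\Rightarrow(i)$ Let $F\subseteq X\times Z$ be a support set with $F+K_0\subseteq F$. We construct a $K$-admissible dual function which is not a conjugate. Taking $K=\{0\}$, this proves the implication. Taking for $F$ the product of a support set of $X$ and the space $Z$, it also proves the last assertion.

For $u\in F$ put
\[
F_u:=\{(1-t)v+tu:v\in F,\ 0<t<1\},
\]
so that $F_u+K_0\subseteq F_u$. Let $L=(\ell_\xi)\in W$. If $L$ has a constant value $c$ on $F$, call every $u\in F$ \emph{good} for $L$; then $\dn L(F_u)=\dn c$. Otherwise, let $\xi$ be the first index such that $\ell_\xi$ is nonconstant on $F$, let $c$ be the value of $L|_\xi$ on $F$, and put $\sigma:=\sup_F\ell_\xi\le+\infty$. Call $u\in F$ \emph{good} for $L$ if $\ell_\xi(u)<\sigma$. For such $u$, the supremum of $\ell_\xi$ over $F_u$ is $\sigma$ and is not attained. Therefore
\[
\dn L(F_u)=\{b:b|_\xi\prec c\}\cup\{b:b|_\xi=c,\ b_\xi<\sigma\}.
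\]
In both cases good points exist, and $g(L):=\dn L(F_u)$ does not depend on the good point $u$.

Finitely many families have a common good point, namely an average of good points for each of them. On these families $g$ agrees with the conjugate of the function with graph $F_u$. Each instance of (A1), (A2) and (A4) involves at most three families, so these conditions hold by Lemma \ref{lem:nec}. If $L$ is nonconstant on $F$, a good point for $L$ is good for every $(L;\ell)$, and (A3) follows in the same way. If $L$ has the constant value $c$ on $F$, the function in (A3) is identically $+\infty$ for $a\prec c$, identically $-\infty$ for $a\succ c$, and the support function of $F$ for $a=c$. So $g$ is $K$-admissible, and its values are nonempty.

A point $v\in E(g)$ would satisfy $\ell(v)\le\sup_F\ell$ for all $\ell\in V^*$, with strict inequality whenever $\ell$ is nonconstant on $F$. It would thus be a point of $F$ surrounded by $F$. Hence $E(g)=\emptyset$. If $g=f^\sharp$, then $\epi_Kf\subseteq E(g)=\emptyset$ and all values of $g$ are empty, a contradiction.\qed
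\end{proof}

\begin{corollary}
Let $X$ and $Z$ be separable Fr\'echet spaces. Then $f\mapsto f^\sharp$ is a bijection from the $K$-l-convex functions with $f=f_K$ onto the $K$-admissible dual functions, with inverse $g\mapsto g^\flat$. If $X$ and $Z$ are finite dimensional, its domain consists of all $K$-convex functions with $f=f_K$.
\end{corollary}
\begin{proof}
By Theorems \ref{th:bic} and \ref{th:range}, we only need the known fact that a separable Fr\'echet space has no support set (see \cite{BL1992} and \cite{Ro1978}). We recall the argument. Let $(v_n)_{n\ge0}$ be dense in a nonempty closed convex set $F$, and let $q_1\le q_2\le\cdots$ be seminorms defining the topology. For $n\ge1$ choose $0<t_n\le2^{-n-1}$ with $t_nq_n(v_n)\le2^{-n}$, and put $t_0:=1-\sum_{n\ge1}t_n>0$. Then $v:=\sum_{n\geq0}t_nv_n$ belongs to $F$. A functional attaining its maximum over $F$ at $v$ attains it at every $v_n$, so it is constant on $F$.\qed
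\end{proof}

\section{Bounding the length of the dual variables}\label{sec5}

In a separable metrizable space, each point outside an l-convex set is separated from it by a family of countable length, which depends on the point. For Borel sets the length can be chosen uniformly.

We use the boundedness theorem \cite[Theorem 31.1]{Ke1995}: if $\lhd$ is a well-founded analytic relation on a Polish space, then its rank function, defined by $\rk(w)=\sup\{\rk(w')+1:w'\lhd w\}$, is bounded by a countable ordinal. The proof below iterates the passage to the lineality space of a tangent cone, which was used in \cite{DML2002} to characterize e-convex sets.

\begin{theorem}\label{th:borel}
Let $X$ and $Z$ be separable Fr\'echet spaces, and let $f:X\to\PZ$ be $K$-l-convex with Borel $K$-epigraph. Then $f^\bic_\lambda=f_K$ for some countable ordinal $\lambda$.
\end{theorem}
\begin{proof}
Let $E:=\epi_Kf$. We may assume that $\emptyset\ne E\ne V$. For $p\notin E$ define
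\[
E_0(p):=E-p,\qquad E_{\xi+1}(p):=\{u\in E_\xi(p):-u\in\cl\cone E_\xi(p)\},
\]
and take intersections at limit ordinals. We first find a countable ordinal $\rho$ such that $E_\rho(p)=\emptyset$ for all $p\notin E$.

On the Borel subset $(V\setminus E)\times E^{\N}$ of the Polish space $V\times V^{\N}$, write $(p',(e'_m))\lhd(p,(e_n))$ if $p'=p$ and
\[
p-e_n\in\cl\cone\{e'_m-p:m\in\N\}\quad\text{for all }n.
\]
This relation is Borel, since membership in the closed cone can be tested with finite combinations having nonnegative rational coefficients. It is well founded. Indeed, the points of $E$ occurring in an infinite descending chain would form a set surrounding $p$, and Lemma \ref{lem:alt} would give $p\in\lco E=E$. Let $\rho$ be a countable ordinal greater than all ranks.

We claim that $\rk(p,(e_n))\ge\xi$ whenever $e_n-p\in E_\xi(p)$ for all $n$. We argue by induction on $\xi$, the zero and limit cases being immediate. Let $e_n-p\in E_{\xi+1}(p)$ for all $n$. By metrizability, there is a nonempty countable set $\{e'_m-p:m\in\N\}\subseteq E_\xi(p)$ whose closed conic hull contains every $p-e_n$. Then $(p,(e'_m))\lhd(p,(e_n))$, and the first pair has rank at least $\xi$. This proves the claim. Applied to constant sequences, it gives $E_\rho(p)=\emptyset$.

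Now fix $p\notin E$. Open subsets of $V$ are Lindel\"of, so for each $\xi<\rho$ there is a sequence $(\ell_{\xi,n})_{n\in\N}$ in $V^*$ with
\[
\cl\cone E_\xi(p)=\{v:\ell_{\xi,n}(v)\le0\text{ for all }n\}.
\]
Concatenate these sequences, in the order of $\xi$, into a family $L$ of length $\lambda:=\omega\cdot\rho$. Each $u\in E-p$ lies in $E_\xi(p)\setminus E_{\xi+1}(p)$ for some $\xi<\rho$. For $\eta<\xi$, both $u$ and $-u$ lie in $\cl\cone E_\eta(p)$, so every $\ell_{\eta,n}$ vanishes at $u$. The numbers $\ell_{\xi,n}(u)$ are nonpositive, and they are not all zero because $-u\notin\cl\cone E_\xi(p)$. Hence $Lu\prec0$. So $L$ separates $p$ from $E$, and $\lambda$ does not depend on $p$.\qed
\end{proof}

For functions defined pointwise, a finite length suffices although the spaces may be infinite dimensional. The next theorem assumes neither closedness nor measurability of $\Phi$.

\begin{theorem}\label{th:nem}
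Let $(\Omega,\Sigma,\nu)$ be a $\sigma$-finite measure space, $1\le r<\infty$, $X=\mathrm L^r(\Omega,\R^n)$ and $Z=\mathrm L^r(\Omega,\R^m)$. For each $s\in\Omega$, let $\Phi(s,\cdot):\R^n\to\mathcal P(\R^m)$ have convex graph. Put
\[
f(x):=\{z\in Z:z(s)\in\Phi(s,x(s))\text{ for almost every }s\},
\]
and let $K$ be any convex cone containing $0$ such that $f=f_K$. Then $f^\bic_{n+m}=f$.
\end{theorem}
\begin{proof}
Let $d:=n+m$ and $p\notin\gph f$. Put $C(s):=\gph\Phi(s,\cdot)-p(s)$ and $E:=\gph f-p$. We must separate $0$ from $E$ by at most $d$ functionals. We identify these with elements of $\mathrm L^{r'}(\Omega,\R^d)$, where $r'$ is the conjugate exponent.

The measurable sets on which $0\in C(s)$ almost everywhere are closed under countable unions. By $\sigma$-finiteness, one of them contains all the others up to null sets. Its complement $A_0$ has positive measure, since $0\notin E$. On no measurable subset of $A_0$ of positive measure do we have $0\in C(s)$ almost everywhere.

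Suppose that we have chosen functionals $\ell_j$, $j<i$, and a measurable set $A_i\subseteq A_0$ of positive measure on which the vectors $\ell_j(s)$, $j<i$, are almost everywhere linearly independent. Put
\[
E_i:=\{u\in E:\ell_j\cdot u=0\text{ almost everywhere, for all }j<i\},
\]
and suppose that $E_i\neq\emptyset$. We claim that
\[
D:=\{1_Bu:u\in E_i,\ B\subseteq A_i\text{ measurable}\}
\]
does not surround $0$. Otherwise, Lemma \ref{lem:alt} gives a series $\sum_kt_k1_{B_k}u_k=0$ with $t_k>0$, $u_k\in E_i$ and $B_0=A_i$. A subsequence of its partial sums tends to $0$ almost everywhere. So, for almost every $s\in A_i$, the nonempty set $\{u_k(s):s\in B_k\}\subseteq C(s)$ surrounds $0$ in $\R^d$. By Corollary \ref{cor:fin}, $0\in C(s)$ almost everywhere on $A_i$, which is impossible. This proves the claim.

Hence some functional $\ell_i$, which we may take to vanish outside $A_i$, is nonpositive and not identically zero on $D$. As $B$ is arbitrary, $\ell_i\cdot u\le0$ almost everywhere for each $u\in E_i$. For some $u\in E_i$, the set $A_{i+1}:=\{s\in A_i:\ell_i(s)\cdot u(s)<0\}$ has positive measure. Since $\ell_j\cdot u=0$ for $j<i$, the vectors $\ell_0(s),\dots,\ell_i(s)$ are linearly independent almost everywhere on $A_{i+1}$.

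There are no $d+1$ independent vectors in $\R^d$, so the construction reaches $E_k=\emptyset$ for some $k\le d$. For $i<k$ and $u\in E_i$ we have $\int\ell_i\cdot u\,d\nu\le0$, with equality if and only if $u\in E_{i+1}$. Therefore $(\ell_i)_{i<k}$ separates $0$ from $E$.\qed
\end{proof}

To show that these bounds are sharp we use the following observation.

\begin{lemma}\label{lem:lower}
Let $(u_\eta)_{\eta<\lambda}$ be points of $E\subseteq V$ such that $u_\eta+tu_\zeta\in E$ whenever $\eta<\zeta<\lambda$ and $t\in\R$. Then every family separating $0$ from $E$ has length at least $\lambda$.
\end{lemma}
\begin{proof}
Let $L\in W_\mu$ separate $0$ from $E$, and let $\pi(\eta)<\mu$ be the index of the first nonzero coordinate of $Lu_\eta$. If $\eta<\zeta$ and $\pi(\zeta)\le\pi(\eta)$, then $L(u_\eta+tu_\zeta)\succ0$ for a suitable $t$, which is impossible. So $\pi$ is strictly increasing, and $\lambda\le\mu$.\qed
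\end{proof}

\begin{example}
Let $X=\R^n$, $Z=\R^m$, $K=\R^m_+$ and $f(x):=\{z:(z;x)\succ0\}$. This function is proper and $K$-convex, and $f=f_K$. Apply Lemma \ref{lem:lower} to the unit vectors of $Z$ followed by those of $X$. It gives $0\in f^\bic_\mu(0)\setminus f(0)$ for $1\le\mu<n+m$. So the lengths in Theorem \ref{th:bic}(d) and in Theorem \ref{th:nem} (take a one-point $\Omega$) cannot be lowered in general.
\end{example}

\begin{example}
For $C\subseteq X$, consider the set-valued indicator function $\Delta_C$, equal to $\cl K$ on $C$ and to $\emptyset$ elsewhere. It is proper if $C\ne\emptyset$ and $\cl K\ne Z$.

Let $X$ be infinite dimensional, and let $\lambda\ge1$ be a countable ordinal. The space $X$ has an infinite biorthogonal system, hence one of the form $(x_\eta,x^*_\eta)_{\eta<\lambda}$. Put
\[
C_\lambda:=\{x\in X:(x^*_\eta(x))_{\eta<\lambda}\succ0\}.
\]
The set $\epi_K\Delta_{C_\lambda}=C_\lambda\times\cl K$ is Borel, and it is l-convex of length $\lambda$ by Remark \ref{rem:hull}. Lemma \ref{lem:lower} applies to the points $(x_\eta,0)$. Therefore
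\[
(\Delta_{C_\lambda})^\bic_\lambda=\Delta_{C_\lambda},\qquad(\Delta_{C_\lambda})^\bic_\mu\ne\Delta_{C_\lambda}\quad(1\le\mu<\lambda).
\]
So the class of recovered functions, which for $\lambda=1$ is that of the $K$-e-convex functions, increases strictly at every countable ordinal. In particular, no single ordinal serves all the functions in Theorem \ref{th:borel}.

Finally, the Borel hypothesis of that theorem cannot be removed. Let $X=\R^2\times Y$, where $Y$ is an infinite dimensional separable Hilbert space, and construct the sets $C_\lambda$ in $Y$. Let $B$ be the open unit disc, and choose distinct points $w_\lambda$, $1\le\lambda<\omega_1$, on its boundary. Put
\[
C:=(B\times Y)\cup\bigcup_{1\le\lambda<\omega_1}\big(\{w_\lambda\}\times C_\lambda\big).
\]
Let $(w,y)\notin C$, so that $|w|\ge1$. If $w$ is none of the points $w_\lambda$, the functional $(w',y')\mapsto w\cdot w'$ separates $(w,y)$ from $C$. If $w=w_\lambda$, the same functional, followed by a family separating $y$ from $C_\lambda$, does so. Hence $\Delta_C^\bic=\Delta_C$. By Lemma \ref{lem:lower}, applied after a translation, separating $((w_\lambda,0),0)$ from $\epi_K\Delta_C$ requires length at least $\lambda$. Thus $(\Delta_C)^\bic_\mu\neq\Delta_C$ for every countable $\mu$.
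\end{example}

\begin{thebibliography}{99}

\bibitem{BL1992} Borwein, J.M., Lewis, A.S.: Partially finite convex programming, Part I: Quasi relative interiors and duality theory. Math. Program. \textbf{57}, 15--48 (1992)

\bibitem{DML2002} Daniilidis, A., Mart\'inez-Legaz, J.E.: Characterizations of evenly convex sets and evenly quasiconvex functions. J. Math. Anal. Appl. \textbf{273}, 58--66 (2002)

\bibitem{F2022} Fajardo, M.D.: Set-valued evenly convex functions: characterizations and c-conjugacy. Set-Valued Var. Anal. \textbf{30}, 827--846 (2022). Numbering as in the arXiv version of January 2025

\bibitem{F1952} Fenchel, W.: A remark on convex sets and polarity. Comm. S\'em. Math. Univ. Lund, Tome Suppl., 82--89 (1952)

\bibitem{G2025} Gorokhovik, V.V.: Characterizations of faces of convex sets in infinite-dimensional vector spaces. arXiv:2506.08742 (2025)

\bibitem{H2009} Hamel, A.H.: A duality theory for set-valued functions I: Fenchel conjugation theory. Set-Valued Var. Anal. \textbf{17}, 153--182 (2009)

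\bibitem{HS2010} Hamel, A.H., Schrage, C.: Notes about extended real- and set-valued functions. arXiv:1011.3179 (2010)

\bibitem{Ha1955} Hammer, P.C.: Maximal convex sets. Duke Math. J. \textbf{22}, 103--106 (1955)

\bibitem{Ho1955} H\"ormander, L.: Sur la fonction d'appui des ensembles convexes dans un espace localement convexe. Ark. Mat. \textbf{3}, 181--186 (1955)

\bibitem{Ke1995} Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)

\bibitem{K1956} Klee, V.: The structure of semispaces. Math. Scand. \textbf{4}, 54--64 (1956)

\bibitem{ML1983} Mart\'inez-Legaz, J.E.: Exact quasiconvex conjugation. Z. Oper. Res. \textbf{27}, 257--266 (1983)

\bibitem{MLS1988} Mart\'inez-Legaz, J.E., Singer, I.: The structure of hemispaces in $\R^n$. Linear Algebra Appl. \textbf{110}, 117--179 (1988)

\bibitem{MLVP2011} Mart\'inez-Legaz, J.E., Vicente-P\'erez, J.: The e-support function of an e-convex set and conjugacy for e-convex functions. J. Math. Anal. Appl. \textbf{376}, 602--612 (2011)

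\bibitem{MLVP2012} Mart\'inez-Legaz, J.E., Vicente-P\'erez, J.: Lexicographical representation of convex sets. J. Convex Anal. \textbf{19}, 485--496 (2012)

\bibitem{M1973} Moore, C.E.: Concrete semispaces and lexicographic separation of convex sets. Pacific J. Math. \textbf{44}, 659--670 (1973)

\bibitem{P1950} Pettis, B.J.: On continuity and openness of homomorphisms in topological groups. Ann. of Math. \textbf{52}, 293--308 (1950)

\bibitem{R1970} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

\bibitem{RVP2011} Rodr\'iguez, M.M.L., Vicente-P\'erez, J.: On evenly convex functions. J. Convex Anal. \textbf{18}, 721--736 (2011)

\bibitem{Ro1978} Rolewicz, S.: On convex sets containing only points of support. Comment. Math., Special Issue \textbf{1}, 279--281 (1978)

\bibitem{S2010} Schrage, C.: Scalar representation and conjugation of set-valued functions. arXiv:1011.5860 (2010)

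\bibitem{Sc2026} Scott, M.S.: Convexity from order: a theory of faces and generalized separation. arXiv:2609.05775 (2026)

\bibitem{W2021} Waggoner, B.: Linear functions to the extended reals. arXiv:2102.09552 (2021)

\end{thebibliography}

\end{document}
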